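# The price of coordinate-wise updates in scale-invariant online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the scale-invariant algorithms of Kempka, Kotłowski and Warmuth (2019) can be improved while keeping their architecture: one learner per feature, with nothing shared except the derivative of the loss. We allow these learners unlimited memory and computation, and determine the minimax regret of the whole class for the square loss, up to logarithmic factors, in every fixed dimension $d\ge2$. For deterministic algorithms it is $\Theta(\sqrt T)$, although logarithmic regret is possible outside the class. For randomized algorithms it is polylogarithmic if the feature scales are known, and $\tilde\Theta(T^{1/3})$ if they are not. Thus coordinate-wise updates and scale invariance each cost only logarithmic factors, while together they cost a power of $T$. Both lower bounds also hold for the logistic loss with fractional labels.

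## 1 Introduction

We study online prediction with linear models. In each of $T$ trials an algorithm sees an instance $x_t\in\mathbb R^d$, predicts $\hat y_t$, and pays a convex loss $\ell(y_t,\hat y_t)$. Its regret $R_T(u)$ is the amount by which its total loss exceeds that of the predictions $x_t^\top u$. Let $g_t$ be the derivative of the loss at $\hat y_t$, and let $M_{t,i}=\max_{s\le t}|x_{s,i}|$. For Lipschitz losses, the algorithm $\mathrm{ScInOL}_1$ of Kempka et al. (2019) guarantees

$$R_T(u)=\sum_{i=1}^d\tilde O\Big(1+|u_i|\sqrt{M_{T,i}^2+\textstyle\sum_t g_t^2x_{t,i}^2}\Big).\tag{1}$$

For fixed $d$, this is $\tilde O(\sqrt T)$ whenever $\sum_i|u_i|M_{T,i}\le1$.

Their algorithms follow two design principles. They are *scale-invariant*: a change in the unit of a feature leaves the predictions unchanged. They are also *coordinate-wise*: the contribution of feature $i$ to the prediction is computed from that feature and the past derivatives alone. The second principle is an easy way to secure the first, since quantities with different units never meet. It is also followed by unprojected gradient descent, diagonal AdaGrad (Duchi et al., 2011), Adam (Kingma & Ba, 2014) and COCOB (Orabona & Tommasi, 2017).

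For linear losses no algorithm improves on $\sqrt T$. The logistic and square losses, however, are curved, and second-order methods attain regret $O(\log T)$ on them (Hazan et al., 2007). One may hope that a better one-dimensional learner would bring this rate to coordinate-wise algorithms. The hope is hard to dismiss, because the coordinates are not isolated. Each of them affects $g_t$, and so can send information to the others.

**Our contribution.** We settle the question for the square loss. The table gives the minimax regret for fixed $d\ge2$. Its first row follows from known results and is shown for comparison.

| Algorithms | Known scales | Unknown scales |
|---|---|---|
| Unrestricted | $O(\log T)$ | $O(\log^2T)$ |
| Coordinate-wise, randomized | $(\log T)^{O(1)}$ | $\tilde\Theta(T^{1/3})$ |
| Coordinate-wise, deterministic | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

The lower bounds use two features and assume nothing about the form of the updates. They hold for the logistic loss with fractional labels as well, which is Lipschitz and hence covered by (1). So no deterministic algorithm with the architecture of $\mathrm{ScInOL}_1$ improves its worst-case rate by more than logarithmic factors, even on this curved loss. For the square loss, randomization lowers the exponent to exactly $1/3$. Going below $1/3$ requires giving up one of the two principles, and giving up either one suffices.

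**Related work.** Scale-invariant learning was developed by Ross et al. (2013), Kotłowski (2017) and Kempka et al. (2019), and Mhammedi & Koolen (2020) sharpened the logarithmic factors in (1). The lower bounds of Streeter & McMahan (2012), Cutkosky & Boahen (2017) and Mhammedi & Koolen (2020) use linear losses. Kotłowski (2017) and, for the square loss, Chen et al. (2026) rule out nontrivial bounds that are uniform over all linear transformations of the features when $d\ge2$. All these lower bounds apply to every algorithm, so they cannot separate coordinate-wise algorithms from the rest.

Collina et al. (2025) and Kearns et al. (2025) split the features among parties who explicitly pass predictions to each other. In our setting any message must go through the loss, as in the team control problem of Witsenhausen (1968). The closest rates that we know are those of Sherman & Koren (2021) for strongly convex losses with $S$ switches: $\tilde\Theta(T/S)$ against adaptive adversaries and $\tilde O(T/S^2)$ against oblivious ones. At a unit price per switch these give $\sqrt T$ and $T^{1/3}$. Coordinate-wise algorithms can change their weights in every trial at no charge, so switching lower bounds do not apply to them. Our $T^{1/3}$ also has a different cause, and disappears when the scales are known.

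We borrow several tools. A hidden random walk drives the bandit lower bound of Dekel et al. (2014). Lemma A.1 is an elementary relative of the Hellinger chain rule of Jayram (2009). Our algorithm combines the Online Newton Step (Hazan et al., 2007) with the noisy dyadic sums of Dwork et al. (2010) and Chan et al. (2011), which Jain et al. (2012) used in private online learning.

## 2 Problem Setting

Labels lie in $[-1,1]$. Up to a term that does not depend on the prediction, the loss is

$$\ell(y,\hat y)=F(\hat y)-y\hat y,\qquad\text{so that}\quad g_t=F'(\hat y_t)-y_t .$$

The choice $F(z)=z^2/2$ gives the *square loss*. The choice $F(z)=\ln\cosh z$ gives the *logistic loss*, namely the cross entropy between the probabilities $(1+y)/2$ and $1/(1+e^{-2\hat y})$. Both losses are bounded below. Both functions $F$ are even, vanish at $0$, and satisfy $0\le F''\le1$, with $F''\ge1/3$ on $[-1,1]$. Consequently

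$$|F'(z)|\le|z|,\qquad \tfrac12F'(z)^2\le F(z)\le\tfrac12z^2,\qquad F(z)\ge\tfrac16\min\{z^2,1\}.\tag{2}$$

A *coordinate-wise algorithm* consists of $d$ *modules* and predicts

$$\hat y_t=\sum_{i=1}^d h_{t,i}(x_{1,i},\dots,x_{t,i};\,g_1,\dots,g_{t-1}).$$

The $h_{t,i}$ are arbitrary measurable real functions, which may depend on $d$ and $T$. The usual form is $h_{t,i}=w_{t,i}x_{t,i}$, but we also allow a nonzero output when $x_{t,i}=0$. In a *randomized* algorithm, all modules additionally read a common random seed.

We measure the worst case of $\mathbb E R_T(u)$ over data sequences and comparators fixed independently of the seed, in two settings:

* *Known scales:* $|x_{t,i}|\le1$ for all $t,i$, and $\|u\|_1\le1$.
* *Unknown scales:* the instances are arbitrary, and $\sum_i|u_i|M_{T,i}\le1$.

A scale-invariant algorithm has the same worst case in both settings, as is seen by dividing feature $i$ by $M_{T,i}$. A lower bound for unknown scales therefore applies to scale-invariant algorithms even on normalized data.

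*Remark:* It suffices to prove lower bounds for $d=2$. Further features can be set to zero and their modules merged with the first one. For the same reason, the bounds cover algorithms that treat two or more blocks of features separately.

## 3 Lower bounds

**Motivation.** Suppose the labels contain smooth noise. If the modules shift the prediction by a small amount $a$, the law of $g_t$ moves by about $a^2$ in squared Hellinger distance, and the expected loss grows by about $a^2$. An algorithm that wastes only a small constant over a stretch of trials, however long, has therefore communicated almost nothing in that stretch. Both constructions create many stretches in which silence is expensive.

**Deterministic algorithms.** We use two features that differ by about $T^{-1/4}$, and correlate the label with their difference. The adversary keeps a hidden target weight $\theta$, which takes a random step of size about $T^{-1/4}$ roughly once every $\sqrt T$ trials. In each trial it chooses the sign of the correlation so that $\theta$ beats the weight that the algorithm is about to use. The target is a martingale, so its final value is a *fixed* comparator whose expected linear gain equals that of the moving target. A module cannot detect a step from its own feature in time. Each step thus costs a constant, paid either for communication or for a wrong weight.

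**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds for both losses, all $d\ge2$ and all sufficiently large $T$. Every deterministic coordinate-wise algorithm has $R_T(u)\ge c\sqrt T$ for some data sequence and comparator with known scales.*

The proof is in Appendix B.

**Randomized algorithms.** The adversary above needs to know the algorithm's next weight. Unknown scales give it another option, because a large increase in scale makes the past irrelevant to the comparator. We use $T^{1/3}$ phases of length $T^{2/3}$, each on a new scale. All phases but possibly one contain independent features and pure noise. In the exceptional phase the features almost always agree, and their rare disagreements predict the label. A single module can hardly tell the two kinds of phase apart. Checking every phase costs order $T^{1/3}$, and so does missing the exceptional one.

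**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following holds for both losses, all $d\ge2$ and all sufficiently large $T$. Every randomized coordinate-wise algorithm has $\mathbb E R_T(u)\ge cT^{1/3}$ for some data sequence and comparator with unknown scales.*

The proof is in Appendix C. It uses a very wide range of scales. If the ratio between the largest and the first nonzero magnitude of each feature is at most $\rho$, the same proof with fewer phases gives $\Omega(\min\{T^{1/3},\ln\rho/\ln T\})$.

## 4 Matching algorithms

**Normalization.** Let $\mathcal W=\{w:\|w\|_1\le2\}$. Module $i$ keeps a scale $\mu_{t,i}$, which is set to the first nonzero value of $|x_{t,i}|$ and then doubled as often as needed to keep $\mu_{t,i}\ge M_{t,i}$. It computes $\phi_{t,i}=x_{t,i}/\mu_{t,i}\in[-1,1]$. Before the first nonzero value, $\mu_{t,i}=\phi_{t,i}=0$. Any algorithm that reads the instances only through $\phi_t$ is scale-invariant.

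**Lemma 4.1.** *If $\sum_i|u_i|M_{T,i}\le1$, there are $v_1,\dots,v_T\in\mathcal W$, determined by $u$ and the instances, that change at most $d(\log_2T+2)$ times and satisfy*

$$\sum_t\|v_{t+1}-v_t\|_1\le2,\qquad \sum_t\big|\ell(y_t,\phi_t^\top v_t)-\ell(y_t,x_t^\top u)\big|\le3 .$$

*Proof.* Put $v_{t,i}=u_i\mu_{t,i}$ if $\mu_{t,i}\ge M_{T,i}/T$, and $v_{t,i}=0$ otherwise. Since $\mu_{t,i}\le2M_{T,i}$, this coordinate is monotone in $t$, is at most $2|u_i|M_{T,i}$ in absolute value, and takes at most $\log_2T+2$ nonzero values. Also $|\phi_t^\top v_t-x_t^\top u|\le1/T$, and the loss is $3$-Lipschitz on $[-2,2]$. ∎

Two rows of the table now follow, for fixed $d$. On a bounded domain with bounded gradients, projected gradient descent with step $1/\sqrt T$ has regret $O((1+P)\sqrt T)$ against comparator sequences of path length $P$ (Zinkevich, 2003). Run on $\phi_t$ with domain $[-2,2]^d$, it is coordinate-wise and matches Theorem 3.1. For exp-concave losses with bounded gradients on a bounded convex domain, the algorithm of Hazan & Seshadhri (2009) has regret $O(\log T)$ on every interval. Run on $\phi_t$ with domain $\mathcal W$, it gives the unrestricted bound $O(\log^2T)$.

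**Motivation.** The middle row needs a new algorithm, and from here on the loss is the square loss. We would like to make a few Newton updates, each preceded by a short exchange of bits. The difficulty is to notice when an update is due, and to follow the data in the meantime.

Suppose a number $a$ is a sum of $d$ terms, one known to each module. The modules can add $\sigma_ta$ to the prediction, with a common random sign $\sigma_t$. Then $\sigma_tg_t$ is an unbiased estimate of $a$ that all of them see. The expected cost is $a^2/2$, however large the individual terms are. We use this to transmit gradient sums over dyadic intervals.

Oscillating data can make these transmissions expensive. To recover the expense, the algorithm bets that the gradient sum in the second half of each dyadic interval will point the same way as in the first half. The identity $2A^\top B=\|A+B\|^2-\|A\|^2-\|B\|^2$ turns the winnings into a sum of squares that exceeds the cost of transmission.

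**Algorithm.** Let $L=L_0+d+\lceil\log_2T\rceil$, where $L_0\ge256$ is a sufficiently large absolute integer. The seed supplies independent uniform signs $\sigma_t,\varepsilon_t$. The algorithm works in *epochs*. During an epoch, a vector $w\in\mathcal W$ and a matrix $H\succeq L^{12}I$ are fixed and known to all modules. For a set $I$ of its trials, put

$$z_t=H^{-1/2}\phi_t,\qquad Z_I=\sum_{t\in I}g_tz_t,\qquad Y_I=L^5\sum_{t\in I}\varepsilon_tz_t .$$

Divide the epoch into *slots* of $2d$ trials. For $1\le k<2^L$, let $2^{r(k)}$ be the largest power of two dividing $k$, and put $c_k=16(L-r(k))$. Let $I_k$ consist of the $2^{r(k)}$ slots ending with slot $k$, and $J_k$ of the next $2^{r(k)}$ slots. Let $J_k^-$ be $J_k$ without its first slot.

> **Algorithm 1** (parameter $n$). Time is divided into *runs*. A run starts with $w=0$ and $H=L^{12}I$. It ends after $L^{12}$ epochs, or is cut off after $n$ trials if that comes first. An epoch has three steps.
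>
> 1. In trial $t$ of slot $k+1$, let $a_t$ be the next of the $2d$ coordinates of $(Z_{I_k},Y_{I_k})$. In the first slot, let $a_t=0$. Predict
> $$\hat y_t=\phi_t^\top w-p_t+\sigma_ta_t,\qquad p_t=\sum_{j:\,t\in J_j^-}c_j\hat Z_j^\top z_t .$$
> 2. After slot $k+1$, for $k\ge1$, collect its $2d$ numbers $\sigma_tg_t$ into $(\hat Z_k,\hat Y_k)$. If $\|\hat Z_k\|\ge L^3$ (a *gradient alarm*) or $\|\hat Y_k\|\ge L$ (a *curvature alarm*), go to step 3. Otherwise start the next slot.
> 3. Let $G=\sum_tg_t\phi_t$, summed over all slots of the epoch, and $U=\sum_{t\in I_k}\varepsilon_t\phi_t$. Round them to nearest integer vectors $\bar G,\bar U$. The modules announce their coordinates of $\bar G,\bar U$, one bit per trial: the sender outputs $\pm2$, the others output $0$, and the sign of $g_t$ is the bit. The next epoch uses
> $$H'=H+\tfrac1{4L}\bar U\bar U^\top,\qquad w'=\operatorname*{argmin}_{v\in\mathcal W}\big\{\bar G^\top v+\tfrac12\|v-w\|_{H'}^2\big\}.$$

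Here $\|v\|_H^2=v^\top Hv$. The prediction in step 1 is a linear combination of the numbers $\phi_{s,i}$, $s\le t$, with coefficients known to all modules. The algorithm is therefore coordinate-wise.

**Theorem 4.2.** *Consider the square loss. With known scales, Algorithm 1 with $\phi_t=x_t$ and $n=T$ satisfies*

$$\mathbb E R_T(u)=O\big((d+\ln T)^{16}\big).$$

*With unknown scales, Algorithm 1 with normalized features and $n=\lceil T^{2/3}\rceil$ is scale-invariant and satisfies*

$$\mathbb E R_T(u)=O\big(T^{1/3}(d+\ln T)^{25}\big).$$

The proof is in Appendix D. The algorithm serves to identify the exponent of $T$. We have not optimized the other factors, and do not propose it for practical use.

## 5 Conclusions and future work

Deterministic coordinate-wise algorithms cannot turn curvature into a better worst-case rate than $\sqrt T$. Randomized ones can, but for them scale invariance raises the square-loss regret from polylogarithmic to $\tilde\Theta(T^{1/3})$.

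We leave open the dependence on $d$, and a matching randomized upper bound for the logistic loss. Our lower bounds use continuous labels. With binary labels, the logistic derivative reveals $\hat y_t$ exactly, so the modules could communicate through its low-order digits, and a different model would be needed. Finally, our restriction concerns information and not running time. It does not cover linear-time methods that share further inner products among coordinates, such as that of Cutkosky & Sarlós (2019).

## A Two auxiliary lemmas

Write $\mathrm{TV}$ for total variation distance, and $\mathrm H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\mathrm{TV}\le\mathrm H$.

**Lemma A.1.** *Let $P,Q$ be laws of a finite sequence, given by conditional densities $p_t,q_t$. Let $\Delta=\sum_t\Delta_t$, where $\Delta_t=\mathrm H^2(p_t,q_t)$ is a function of the first $t-1$ entries. For every $a>0$,*

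$$\mathrm{TV}(P,Q)\le\sqrt a+P(\Delta>a).$$

*Proof.* First suppose that $\Delta\le a$ on every path. We claim that $\int\sqrt{dP\,dQ}\ge1-a/2$. Given the first entry, the remaining terms of $\Delta$ sum to at most $a-\Delta_1$. By induction on the length, the integral is at least

$$(1-\Delta_1/2)\big(1-(a-\Delta_1)/2\big)\ge1-a/2 .$$

Thus $\mathrm{TV}(P,Q)\le\sqrt a$ in this case.

In general, let $P'$ use $p_t$ as long as $\sum_{s\le t}\Delta_s\le a$, and $q_t$ afterwards. The first part gives $\mathrm{TV}(P',Q)\le\sqrt a$. The densities of $P$ and $P'$ agree on $\{\Delta\le a\}$, so $\mathrm{TV}(P,P')\le P(\Delta>a)$. ∎

Both constructions use labels

$$y_t=s_t/2+\xi_t,\tag{3}$$

where $s_t\in\{-1,1\}$, and $\xi_t$ is fresh noise with density $f(\xi)=2\cos^2(\pi\xi)$ on $[-\frac12,\frac12]$.

**Lemma A.2.** *For every real $a$, $\mathrm H^2(f(\cdot-a),f)\le\pi^2a^2$.*

*Proof.* The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has $L_2$ norm $\pi$. Translation by $a$ therefore moves it by at most $\pi|a|$ in $L_2$. ∎

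Trials left over after a construction are filled with $x_t=0$, $y_t=0$. They contribute nonnegative regret.

## B Proof of Theorem 3.1

Put $\alpha=10^5$ and $r=\lfloor(T/(4\alpha))^{1/4}\rfloor$. We use $N=r^2$ blocks of $n=4\alpha r^2$ trials, and set $m=\alpha r$ and $\eta=1/(4r)$. Then

$$Nn\le T,\qquad n/m^2=4/\alpha,\qquad n\eta/m=1 .$$

Let $p$ be the distribution on the integers with $p(k)$ proportional to $\max\{m-|k|,0\}^2$. Its normalizing constant is $(2m^3+m)/3$, so

$$\mathrm H^2(p(\cdot\pm1),p)=\frac{6m}{2m^3+m}\le\frac3{m^2}.\tag{4}$$

**The target.** Let $\theta_0=0$. Call block $j$ *live* if $|\theta_{j-1}|<1/2$. At the start of a live block, set $\theta_j=\theta_{j-1}\pm\eta$ with a fresh uniform sign. Otherwise set $\theta_j=\theta_{j-1}$. Since $1/2$ is a multiple of $\eta$, we have $|\theta_j|\le1/2$. Since $\mathbb E\theta_j^2\le N\eta^2=1/16$, every block is live with probability at least $3/4$. The comparator is $u=(-\theta_N,\theta_N)$.

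**The data.** Consider trial $t$ in block $j$. Given the past, the outputs of the modules are functions $h_{t,1}(\cdot),h_{t,2}(\cdot)$ of their current features. Define

$$w_t=m\,\mathbb E_{k,s}\big[s\,h_{t,2}((k+s)/m)\big],$$

where $k\sim p$ and $s$ is an independent uniform sign. This is a finite sum, and it depends only on the past values of the second feature and of the derivative. Let $b_t=1$ if $\theta_j\ge w_t$, and $b_t=-1$ otherwise. Draw a fresh $k_t\sim p$ and a fresh uniform sign $s_t$, put

$$x_t=\big(k_t/m,\ (k_t+b_ts_t)/m\big)\in[-1,1]^2,$$

and draw the label by (3).

**The regret.** The first feature is independent of the label, and $b_ts_t$ is a uniform sign. So, given the past and $\theta_j$, the expectation of $y_t\hat y_t$ is $b_tw_t/(2m)$.

The comparator predicts $\theta_Nb_ts_t/m$, so $F(x_t^\top u)\le1/(8m^2)$. Later steps of the target have mean zero given everything up to the end of block $j$. Hence

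$$\mathbb E[y_t\,x_t^\top u]=\mathbb E[\theta_jb_ts_ty_t]/m=\mathbb E[\theta_jb_t]/(2m).$$

As $b_t(\theta_j-w_t)=|\theta_j-w_t|$, summing over trials gives

$$\mathbb E R_T(u)\ge\sum_{j=1}^N\mathbb E[C_j+D_j]-\frac N{2\alpha},\tag{5}$$

where

$$C_j=\sum_{t\in\text{block }j}F(\hat y_t),\qquad D_j=\frac1{2m}\sum_{t\in\text{block }j}|\theta_j-w_t| .$$

**One live block.** Condition on a history before block $j$ that makes it live. We show that $\mathbb E[C_j+D_j]\ge1/\alpha$. Both terms are nonnegative, so we may assume $\mathbb E C_j\le1/\alpha$.

Record each trial of the block as the pair $(mx_{t,2},s_t)$ followed by $g_t$. Together with $\theta_j$, this record determines everything in the block. Let $P_\pm$ be its law given $\theta_j=\theta_{j-1}\pm\eta$. Under $P_\pm$, the pair takes the value $(k,s)$ with conditional probability $p(k-b_ts)/2$. The derivative then has conditional density $f(g+s_t/2-F'(\hat y_t))$.

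Let $Q$ be the law that uses $p(k)/2$ and $f(g+s_t/2)$ instead. It does not depend on $\theta_j$. By (4), Lemma A.2 and (2), the sum $\Delta$ for the pair $P_\pm,Q$ satisfies

$$\mathbb E_\pm\Delta\le\frac{3n}{m^2}+2\pi^2\,\mathbb E_\pm C_j\le\frac{12+4\pi^2}{\alpha}\le10^{-3}.$$

Lemma A.1 with $a=10^{-2}$ and Markov's inequality give $\mathrm{TV}(P_\pm,Q)\le0.2$. Therefore $\mathrm{TV}(P_+,P_-)\le0.4$.

Let $\bar w$ be the average of $w_t$ over the block. It is the same function of the record under both signs. Let $A=\{\bar w\le\theta_{j-1}\}$. We have $|\theta_j-\bar w|\ge\eta$ on $A$ under $P_+$, and on $A^c$ under $P_-$. Thus

$$\mathbb E D_j\ge\frac{n\eta}{2m}\cdot\frac{P_+(A)+P_-(A^c)}2\ge0.15>\frac1\alpha .$$

Substituting in (5) gives $\mathbb E R_T(u)\ge\frac{3N}{4\alpha}-\frac N{2\alpha}=\Omega(\sqrt T)$. Some realization of the data and of $u$ has regret of this order. The algorithm is deterministic, so it has the same regret when that realization is fixed in advance. ∎

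## C Proof of Theorem 3.2

Put $N=\lfloor T^{1/3}\rfloor$, $n=N^2$, $\tau=10^{-3}$ and $p=\tau/\sqrt n$. Phase $j\le N$ consists of $n$ independent trials with $x_t=T^j(A_t,B_t)$, where $A_t,B_t$ are signs, and with labels (3). There are two kinds of phase.

* In a *null* phase, $A_t,B_t,s_t$ are independent and uniform.
* In a *planted* phase, $A_t$ is uniform. With probability $p$ we set $B_t=-A_t$ and $s_t=A_t$. Otherwise $B_t=A_t$, and $s_t$ is independent and uniform.

The data are independent of the seed, so it suffices to bound the regret in expectation over both.

Suppose first that all $N$ phases are null. Then $\mathbb E R_T(0)\ge\sum_j\mathbb E C_j$, where $C_j$ is the sum of $F(\hat y_t)$ over phase $j$. If every $\mathbb E C_j$ is at least $\tau^3/15$, we are done. Otherwise fix $j$ with $\mathbb E C_j<\tau^3/15$. We will use $j-1$ null phases followed by a planted one.

Let $W$ denote the seed and the data before phase $j$. Let $A,B,g,\hat y\in\mathbb R^n$ collect the values in phase $j$. For fixed functions $h_1,h_2$,

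$$\hat y=h_1(W,A,g)+h_2(W,B,g).$$

Let $P_0$ and $P_1$ be the laws of $(W,A,B,s,g)$ when phase $j$ is null and planted, respectively. Let $Q_0,Q_1$ be the corresponding laws when, during phase $j$, the modules are given $g_t=-y_t$ in place of the true derivative.

Given $W$, the laws $P_\nu$ and $Q_\nu$ differ only by a shift of $F'(\hat y_t)$ in the conditional density of each $g_t$. Lemma A.2 and (2) give $\Delta\le\pi^2\|\hat y\|^2$. Apply Lemma A.1 and average over $W$. For $\nu\in\{0,1\}$ and $a>0$, this gives

$$Q_\nu(\|\hat y\|>a)\le\pi a+2P_\nu(\|\hat y\|>a),\tag{6}$$

and the same inequality with $P_\nu$ and $Q_\nu$ exchanged.

**Step 1: each module nearly ignores its feature.** By (2), $C_j\ge\min\{\|\hat y\|^2,1\}/6$. Hence $P_0(\|\hat y\|>\tau)\le0.4\tau$, and (6) gives

$$Q_0(\|h_1+h_2\|>\tau)\le4\tau .$$

Under $Q_0$, the vector $B$ is independent of $(W,A,g)$. So this inequality remains true with $B$ replaced by some fixed $B^*$. Writing $h^*=h_2(W,B^*,g)$, we obtain

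$$Q_0(\|h_1+h^*\|>\tau)\le4\tau,\qquad Q_0(\|h_2-h^*\|>2\tau)\le8\tau,\tag{7}$$

where the second bound uses the triangle inequality.

**Step 2: planting goes unnoticed.** The first event in (7) depends only on $(W,A,g)$, and the second only on $(W,B,g)$. In a planted phase, the pair $(A_t,s_t)$ has probabilities $(1+pA_ts_t)/4$, and $(B_t,s_t)$ has probabilities $(1-pB_ts_t)/4$. Each is within $p^2$ of uniform in $\mathrm H^2$. By Lemma A.1, the laws of $(W,A,g)$ under $Q_0$ and $Q_1$ are within $p\sqrt n=\tau$ in total variation. The same holds for $(W,B,g)$.

Therefore $Q_1(\|\hat y\|>3\tau)\le14\tau$. The exchanged form of (6) now gives

$$P_1(\|\hat y\|>3\tau)\le3\pi\tau+28\tau<0.1 .\tag{8}$$

**Step 3: the comparator profits.** Let $z\in[\frac12,1]$ solve $F'(z)=\frac12$, and let $u=\frac z2T^{-j}(1,-1)$. Then $\sum_i|u_i|M_{T,i}=z\le1$. In the earlier phases the labels have conditional mean zero and $|x_t^\top u|\le1/T$. Their total expected regret is thus at least $-1$.

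In the planted phase, the conditional mean of $y_t$ given $x_t$ and the past is $F'(x_t^\top u)$. The conditional expected regret of the trial is therefore

$$F(\hat y_t)-F(x_t^\top u)-F'(x_t^\top u)(\hat y_t-x_t^\top u)\ge0 .$$

If $A_t\ne B_t$ and $|\hat y_t|\le1/4$, this is at least $\frac16(\frac14)^2=\frac1{96}$.

For large $T$ we have $np=\tau N\ge10$. By Chebyshev's inequality, there are at least $np/2$ disagreements with probability at least $0.6$. By (8), with probability at least $1/2$ this happens while all $|\hat y_t|\le1/4$. Hence $\mathbb E R_T(u)\ge\tau N/384-1=\Omega(T^{1/3})$. ∎

## D Proof of Theorem 4.2

We prove three lemmas and then combine them. Constants in $O(\cdot)$ are absolute and do not depend on $L_0$.

Fix an epoch and condition on the history before it. Number the trials in its slots $1,\dots,\tau$. Unless stated otherwise, all sets of trials are intersected with $[1,\tau]$. Each trial belongs to at most $L$ of the sets $I_k$ and at most $L$ of the sets $J_k$. Also $\|z_t\|\le\sqrt d\,L^{-6}\le L^{-11/2}$. Put

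$$q_t=\phi_t^\top w-p_t-y_t,\qquad\text{so that}\quad\sigma_tg_t=a_t+\sigma_tq_t .\tag{9}$$

**Lemma D.1.** *For all $t\le\tau$,*

$$|p_t|\le16L^5\|z_t\|,\quad |q_t|\le4,\quad |g_t|\le7L^4,\quad \|Z_{[1,t]}\|\le3L^4,\quad \|Y_{[1,t]}\|\le3L^2 .$$

*Each of $\hat Z_k,\hat Y_k$ is within $4\sqrt L\le L/4$ of the vector it estimates.*

*Proof.* The estimates used in $p_t$ raised no alarm, so their norms are below $L^3$. There are at most $L$ of them, with coefficients at most $16L$. This gives the first bound, and hence $|p_t|\le1$ and $|q_t|\le4$. The bound on the estimation errors follows from (9).

We prove the rest by induction on $t$. Let $t$ lie in slot $k+1$. The number $a_t$ is zero or a coordinate of a difference of two earlier prefix sums. So $|a_t|\le6L^4$ and $|g_t|\le7L^4$.

The slots before slot $k$ form a disjoint union of at most $L$ sets $I_j$ with $j<k$. These raised no alarm, so $\|Z_{I_j}\|\le2L^3$ and $\|Y_{I_j}\|\le2L$. At most $4d\le4L$ trials of $[1,t]$ remain. They add at most $28L^{-1/2}$ to the norm of $Z$ and at most $4L^{1/2}$ to that of $Y$. ∎

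For $0\le r\le L$, partition the epoch into consecutive groups $I$ of $2^r$ slots, and let $\mathcal E_r$ be the sum of $\|Z_I\|^2$ over the groups. Put $\mathcal E=\sum_{r=0}^L\mathcal E_r$, and note that $\mathcal E_L=\|Z_{[1,\tau]}\|^2$.

Fix a nonrandom comparator sequence $v_t\in\mathcal W$, and define

$$b_t=\phi_t^\top(w-v_t),\qquad \mathcal B=\sum_k\Big(\sum_{t\in I_k}\varepsilon_tb_t\Big)^2 .$$

**Lemma D.2.** *There is an absolute constant $C$ such that the expected regret of the epoch against $(v_t)$, including step 3, is at most $\mathbb E D$, where*

$$D=\sum_{t\le\tau}g_tb_t-\frac{\mathcal B}{4L}-3\mathcal E+CL^5 .$$

*Proof.* Step 3 announces $2d$ integers of absolute value at most $7L^4T$. It takes $O(L^2)$ trials, each with regret at most $9/2$.

For $t\le\tau$, put $o_t=\sigma_ta_t-p_t$. The regret of trial $t$ equals $g_t(o_t+b_t)-\frac12(o_t+b_t)^2$. By (9) and the inequalities $(o+b)^2\ge b^2/2-o^2$ and $o_t^2\le2p_t^2+2a_t^2$, it is at most

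$$g_tb_t-\tfrac14b_t^2-g_tp_t+\sigma_ta_tq_t+p_t^2+2a_t^2 .\tag{10}$$

The data are fixed, so $a_t$, $q_t$ and the event $\{t\le\tau\}$ depend only on signs from earlier trials. Thus $\mathbb E\sum_t\sigma_ta_tq_t=0$. Orthogonality of martingale differences also gives $\mathbb E\mathcal B\le L\,\mathbb E\sum_tb_t^2$. It remains to show that

$$\mathbb E\sum_t\big(-g_tp_t+p_t^2+2a_t^2\big)\le-3\,\mathbb E\mathcal E+O(L^5).\tag{11}$$

*The costs.* Let $\Lambda=\sum_{t\le\tau}\|z_t\|^2$. Orthogonality and Lemma D.1 give

$$\mathbb E\Lambda=L^{-10}\,\mathbb E\|Y_{[1,\tau]}\|^2\le9L^{-6},\qquad \mathbb E\sum_k\|Y_{I_k}\|^2\le L^{11}\,\mathbb E\Lambda\le9L^5 .$$

By Cauchy–Schwarz, $\mathcal E_0\le2d\,(7L^4)^2\Lambda$. Consequently

$$\mathbb E\sum_ta_t^2\le\mathbb E\mathcal E+9L^5,\qquad \mathbb E\sum_tp_t^2=O(L^4),\qquad \mathbb E\mathcal E_0=O(L^3).\tag{12}$$

*The winnings.* Let $\nu_k=\hat Z_k-Z_{I_k}$. Its coordinates are the numbers $\sigma_tq_t$ from the first half of slot $k+1$. We set a coordinate to zero if its trial comes after $\tau$. Then

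$$\sum_tg_tp_t=\sum_kc_kZ_{I_k}^\top Z_{J_k^-}+N,\qquad N=\sum_kc_k\nu_k^\top Z_{J_k^-}.$$

The sets $I_k,J_k$ with $r(k)=r$ are the two halves of the groups at level $r+1$. Therefore

$$\sum_kc_kZ_{I_k}^\top Z_{J_k}=8\sum_{r=0}^{L-1}(L-r)(\mathcal E_{r+1}-\mathcal E_r)=8\mathcal E-8(L+1)\mathcal E_0 .$$

Replacing $J_k$ by $J_k^-$ removes slot $k+1$. This changes the sum by at most $16L\sqrt{\mathcal E\mathcal E_0}\le\mathcal E+64L^2\mathcal E_0$. By (12),

$$\mathbb E\sum_tg_tp_t\ge7\,\mathbb E\mathcal E-\mathbb E|N|-O(L^5).\tag{13}$$

*The estimation errors.* The errors $\nu_k$ affect later derivatives and the stopping time, so $N$ need not have mean zero. Split $g_t=(\phi_t^\top w-y_t)+o_t$, and correspondingly $Z_J=\Gamma_J+\Gamma'_J$ and $N=N_1+N_2$. Put $\Psi=\sum_to_t^2$. By Lemma D.1,

$$|N_2|=\Big|\sum_to_t\,z_t^\top\!\!\sum_{k:\,t\in J_k^-}\!\!c_k\nu_k\Big|\le64L^{5/2}\sqrt{\Psi\Lambda}\le\Psi/4+O(L^5\Lambda).$$

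For each possible value $s$ of $\tau$, truncate the sets $J_k^-$ at $s$ instead of $\tau$, and define

$$N^{(s)}=\sum_kc_k\nu_k^\top\Gamma_{J_k^-\cap[1,s]},\qquad V^{(s)}=\sum_k\|\Gamma_{J_k^-\cap[1,s]}\|^2 .$$

These vectors $\Gamma$ depend only on the data, $w$ and $H$, so they are nonrandom. Thus $N^{(s)}$ is a linear combination of the martingale differences $\sigma_tq_t\mathbf 1[t\le\tau]\in[-4,4]$. Its coefficients are nonrandom, with squares summing to at most $(16L)^2V^{(s)}$.

Let $\chi=\max_s|N^{(s)}|/(64L\sqrt{V^{(s)}})$, with $0/0=0$. Azuma's inequality and a union bound give $\Pr(\chi>x)\le2Te^{-x^2/2}$. Hence $\mathbb E(\chi^2-4L)_+\le4Te^{-2L}\le4/T$. Since $\Lambda\le T$ and $\mathbb E\Lambda\le1$, both $\mathbb E\chi^2$ and $\mathbb E[\chi^2\Lambda]$ are $O(L)$.

Next, $\sum_k\|Z_{J_k^-}\|^2\le(\sqrt{\mathcal E}+\sqrt{\mathcal E_0})^2\le4\mathcal E$, and Cauchy–Schwarz gives $\sum_k\|\Gamma'_{J_k^-}\|^2\le L\Lambda\Psi$. As $N_1=N^{(\tau)}$,

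$$|N_1|\le64L\chi\big(2\sqrt{\mathcal E}+\sqrt{L\Lambda\Psi}\big)\le\mathcal E+\Psi/4+O(L^2\chi^2+L^3\chi^2\Lambda).$$

Add the bounds on $N_1$ and $N_2$, and use $\Psi/2\le\sum_t(p_t^2+a_t^2)$ and (12). This gives $\mathbb E|N|\le2\,\mathbb E\mathcal E+O(L^5)$. By (13), $\mathbb E\sum_tg_tp_t\ge5\,\mathbb E\mathcal E-O(L^5)$, which together with (12) proves (11). ∎

**Lemma D.3.** *If $v_t$ is constant during a run, then the sum of $D$ over its epochs is at most $O(L^{16})$. If the run also has $L^{12}$ epochs, the sum is at most zero. Both statements hold for every value of the seed.*

*Proof.* Write $v_t=v$. For an epoch cut off before an alarm, define the update of step 3 with $U=0$, for the analysis only. The optimality condition for $w'$ gives the usual proximal inequality

$$\bar G^\top(w-v)\le\tfrac12\|w-v\|_{H'}^2-\tfrac12\|w'-v\|_{H'}^2+\tfrac12\|\bar G\|_{H^{-1}}^2,$$

where we also used $H'\succeq H$.

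Rounding changes an inner product with $w-v$ by at most $2$, and an $H^{-1}$-norm by at most $L^{-11/2}/2$. Moreover, $(U^\top(w-v))^2\le\mathcal B$ and $\|G\|_{H^{-1}}^2=\mathcal E_L\le\mathcal E$. Writing $\Phi=\frac12\|w-v\|_H^2$, and $\Phi'$ for its value after the update, we get

$$\sum_tg_tb_t=G^\top(w-v)\le\Phi-\Phi'+\frac{\mathcal B}{4L}+\mathcal E+4 .$$

Therefore

$$D\le\Phi-\Phi'-2\mathcal E+O(L^5).\tag{14}$$

At a gradient alarm, $\|Z_{I_k}\|\ge L^3-L/4$, and so $2\mathcal E\ge L^6$.

At a curvature alarm, $\|Y_{I_k}\|\ge3L/4$, and so $\|\bar U\|_{H^{-1}}\ge L^{-4}/2$. The update then multiplies $\det H$ by at least $1+L^{-9}/16$. Each $|\bar U_i|$ is at most the length of its epoch, so $\operatorname{tr}(H-L^{12}I)\le T^2$ throughout the run. Hence $\ln\det H$ grows by at most $d\ln(1+T^2)=O(L^2)$, and the run has $O(L^{11})$ curvature alarms.

If the run has $a$ gradient alarms, it has at most $a+O(L^{11})$ epochs. Initially $\Phi\le2L^{12}$. Summing (14) gives, for large enough $L_0$,

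$$\sum D\le O(L^{16})-aL^6/2 .$$

If there are $L^{12}$ epochs, then $a\ge L^{12}/2$ and the right-hand side is negative. ∎

*Proof of Theorem 4.2.* With known scales take $v_t=u$. With unknown scales take $v_t$ from Lemma 4.1, at an extra cost of $3$. Applying Lemma D.2 conditionally at the start of each epoch gives

$$\mathbb E R_T(u)\le3+\mathbb E\sum_{\text{epochs}}D .$$

A run with fewer than $L^{12}$ epochs lasts $n$ trials or is the last run. By Lemma D.3, the runs in which $v_t$ is constant contribute $O(L^{16}(T/n+1))$ in total. With $n=T$, this proves the first claim.

With unknown scales, $v_t$ changes at most $L^2$ times. The runs containing a change have at most $L^{14}$ epochs in total. Splitting these epochs at the changes gives at most $2L^{14}$ intervals. On such an interval $I$, where $v_t$ equals some $v$, Lemma D.1 gives

$$\sum_{t\in I}g_tb_t=Z_I^\top H^{1/2}(w-v)\le24L^4\|H\|^{1/2}.$$

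Let $\Xi$ be the maximum of $|\sum_{t\in I}\varepsilon_t\phi_{t,i}|$ over all features $i$ and all intervals $I\subseteq[1,T]$ of length at most $n$. A run makes at most $L^{12}$ updates, so the operator norm satisfies $\|H\|\le L^{12}(\Xi+2)^2$. The runs containing a change therefore contribute $O(L^{24}(\Xi+2))$.

The $\phi_t$ are nonrandom, so the maximal inequality for Rademacher sums gives $\mathbb E\,\Xi\le\sqrt{2n\ln(2dT^2)}=O(\sqrt{nL})$. Altogether,

$$\mathbb E R_T(u)=O\big(L^{16}(T/n+1)+L^{25}\sqrt n\big),$$

and $n=\lceil T^{2/3}\rceil$ gives the second claim. ∎
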